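# The Cost of Continuity: Worst-Case Distortion Bounds for Dimension Expanding Shannon-Kotel'nikov Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon-Kotel'nikov (S-K) mappings send an analog source vector directly to a channel vector. A volume argument of Floor and Ramstad suggests that continuous dimension expanding mappings could reach the optimal performance theoretically attainable (OPTA) at every source vector as the dimension grows. We show that they cannot. The source lies on a sphere, the channel is Gaussian, and both the energy constraint and the mean squared error guarantee must hold at each source vector. Discontinuous mappings reach OPTA in this setting. Continuous mappings stay bounded away from it as the dimension grows, at every expansion ratio above one and every signal-to-noise ratio (SNR). No smoothness is assumed, and the decoder is arbitrary. At low SNR we determine their optimal limiting distortion to second order: it equals that of the linear mapping, so the whole leading-order coding gain is lost. With unlimited bandwidth, an example shows that the relative gap to OPTA vanishes at high energy.

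**Index Terms.** Joint source-channel coding, analog mappings, converse bounds, topological degree, unbiased estimation, OPTA.

## I. Introduction

Analog mappings are attractive when a link must work with little delay and simple hardware. Shannon [2] and Kotel'nikov [3] proposed to exploit spare channel dimensions by stretching and folding the source space inside the channel space. For a Gaussian source and channel of equal dimension, a linear mapping is already optimal [4]. When the channel has more dimensions, folded mappings such as spirals do much better than linear ones at high SNR [5].

Floor and Ramstad [1] developed a geometric theory of these mappings. Their Proposition 7 gives conditions under which an expanding mapping would reach OPTA in the limit of large dimension. The conditions are imposed at every point of the mapping, and all source vectors then have the same distortion. Whether such mappings exist is left open, as is the behaviour at low SNR.

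The general converses for joint source-channel coding, such as [6], [7], also apply to digital schemes. They therefore cannot exceed OPTA as the dimension grows. Merhav's weak-noise bounds [8] concern a fixed number of parameters. Ziv [9] and Reznic, Feder and Zamir [10] limit how well one encoder can serve several noise levels. Topology explains the threshold effect qualitatively [2], and it gives lower bounds for continuous dimension *reduction* [11]. We know of no earlier result in which continuity alone keeps an expanding mapping away from OPTA at a single, known SNR.

This paper proves such a result. Let $\gamma$ be the energy per source sample, in units of the noise variance, and let $r>1$ be the number of channel uses per source sample. Let $D_c$ be the best limiting worst-case distortion of continuous mappings of the source sphere, under an energy constraint on each vector. We show that
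$$
D_c>\Big(1+\frac{\gamma}{r}\Big)^{-r}\quad\text{and}\quad \frac1{1+\gamma}-128\gamma^3\le D_c\le\frac1{1+\gamma}.
$$
The first inequality separates $D_c$ from OPTA. The second shows that continuous mappings gain only $O(\gamma^3)$ over the linear mapping, whereas digital schemes gain order $\gamma^2$.

The proof has two parts. A degree argument converts a continuous mapping into a system with a deterministic encoder and an exactly unbiased decoder. A differential inequality for mutual information then limits every such system.

We give the receiver an auxiliary noisy copy of the source, an idea taken from Ozarow [12] and from [10]. One step of Appendix C adapts the argument of [10]. The bound in [10] does not suffice by itself, because it permits the $1/\mathrm{SNR}$ decay of the error that an unbiased decoder provides.

Section II states the problem. Section III contains the two parts of the argument, and Section IV derives the main theorem. Section V gives a construction for high energy, and Section VI discusses what remains open. The longer proofs are in the appendices.

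## II. Problem Formulation and Preliminaries

The source vector lies on the sphere $\mathbb S=\{x\in\mathbb R^M:\|x\|^2=M\}$, near which a unit-variance Gaussian source concentrates. An $M{:}N$ system has an encoder $S:\mathbb S\to\mathbb R^N$ with $\|S(x)\|^2\le M\gamma$ for all $x$, and a Borel decoder $g:\mathbb R^N\to\mathbb R^M$. The channel adds noise $n\sim\mathcal N(0,I_N)$. The *worst-case distortion* is
$$
\bar D=\sup_{x\in\mathbb S}\frac1M E\|g(S(x)+n)-x\|^2 .
$$
We require $N\le rM$. The channel SNR is $\gamma/r$ when $N=rM$, and $r=\infty$ means that $N$ is unrestricted. Lower bounds for $\mathbb S$ also hold for any source domain containing $\mathbb S$.

### A. OPTA and the linear mapping

Write
$$
D_{\rm opt}=(1+\gamma/r)^{-r},\qquad D_{\rm lin}=(1+\gamma)^{-1},
$$
with $D_{\rm opt}=e^{-\gamma}$ for $r=\infty$. The linear encoder $\sqrt\gamma\,x$, with decoder $\sqrt\gamma\,y/(1+\gamma)$, has distortion $D_{\rm lin}$ at every point of $\mathbb S$.

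Digital systems attain $\bar D\to D_{\rm opt}$ as $M\to\infty$. One covers $\mathbb S$ by $\exp\{\frac M2\ln\frac1D+o(M)\}$ balls of radius $\sqrt{MD}$ [13]. The index of a ball is then sent with a channel code whose maximal error probability vanishes [14]. At low SNR the gain over the linear mapping is
$$
D_{\rm lin}-D_{\rm opt}=\tfrac12(1-1/r)\,\gamma^2+O(\gamma^3). \tag{1}
$$

### B. Continuous S-K mappings

**Definition 1** (*Optimal distortion of continuous mappings*). Let $D_c(r,\gamma)$ be the limit inferior, as $M\to\infty$, of the infimum of $\bar D$ over all systems with $N\le rM$ and continuous $S$.

**Remark 1.** The supremum over $x$ is essential. A digital encoder can be made continuous by changing it on a set of arbitrarily small probability. Continuity therefore costs nothing if the distortion is averaged over the source.

### C. Relevant concepts from estimation theory

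Matrix norms are Frobenius norms. The variance of a vector is the sum of the variances of its coordinates. We use two standard facts.

*Derivatives of mutual information* [15], [16]. Let $V$ have finite fourth moment, and observe its coordinates through independent Gaussian channels with SNRs $\lambda_i>0$. Let $K$ be the posterior covariance matrix. The mutual information $I$, in nats, is twice continuously differentiable, and
$$
2\,\frac{\partial I}{\partial\lambda_i}=E K_{ii},\qquad 2\,\frac{\partial^2 I}{\partial\lambda_i\partial\lambda_j}=-E K_{ij}^2. \tag{2}
$$

*Gaussian variance inequalities* (see, e.g., [17]). Let $n$ be standard Gaussian, and let $h(n)$ and its Jacobian $\nabla h(n)$ be square integrable. Then
$$
\|E\nabla h\|^2\le \operatorname{Var}h\le\tfrac12E\|\nabla h\|^2+\tfrac12\|E\nabla h\|^2. \tag{3}
$$
If $n,n'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then every square integrable $h$ satisfies
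$$
\operatorname{Var}E[h(n)\mid n']\le\rho^2\operatorname{Var}h(n). \tag{4}
$$
To verify these, let $h_j$ be the squared norm of the Hermite component of degree $j$. Then $\operatorname{Var}h=\sum_{j\ge1}h_j$, $E\|\nabla h\|^2=\sum_j jh_j$ and $\|E\nabla h\|^2=h_1$. The left side of (4) is $\sum_{j\ge1}\rho^{2j}h_j$.

## III. Distortion Analysis for Continuous S-K Mappings

### A. From continuity to unbiased decoding

**Definition 2** (*Unbiased system*). Let $X\sim\mathcal N(0,I_M)$. An unbiased $M{:}N$ system with energy $\gamma$ and precision $a>0$ is a pair of Borel maps $S,g$ such that $S(X)$ has finite fourth moment and
$$
E\|S(X)\|^2\le M\gamma,\qquad E[g(S(X)+n)\mid X]=X,\qquad E\|g(S(X)+n)-X\|^2\le M/a .
$$
Its *equivalent distortion* is $D_u=1/(1+a)$.

Multiplying the decoder output by $a/(1+a)$ gives mean squared error at most $D_u$ per sample. The encoder in Definition 2 may be discontinuous, but it is deterministic.

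**Proposition 1** (*Continuous mappings give unbiased systems*). Let $M\ge2$, and suppose that a continuous $M{:}N$ system has energy $\gamma$ and worst-case distortion $\bar D<1$. Then there is an unbiased $M{:}(N+1)$ system with energy and equivalent distortion
$$
\gamma'=\gamma+\frac{M^{-1/2}}{(1-\sqrt{\bar D})^2},\qquad D_u=\frac{\bar D+4M^{-1/2}}{1+4M^{-1/2}} .
$$

*Proof:* See Appendix A. $\square$

The mean output of the decoder varies continuously with the source vector, and for topological reasons it points in every direction. The new encoder selects a source vector whose mean output has the wanted direction. The selected vectors may form a set of very small measure, such as the transition zones of a smoothed quantizer. This is where the worst-case guarantee is used.

### B. A differential inequality

Fix an unbiased system and put
$$
Z=S(X)/\sqrt a,\qquad b=a/\gamma-1 .
$$
The linear mapping has $b=0$, so $b$ measures the gain over it. With independent standard Brownian motions $W,W'$, define
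$$
Y_\tau=\tau Z+W_\tau,\qquad U_s=sX+W'_s,\qquad F(\tau,s)=\frac2M I(X;Y_\tau,U_s).
$$
The actual channel output is $Y_a/\sqrt a$. A larger $\tau$ represents a better channel, and $U_s$ is side information.

Subscripts on scalar functions denote partial derivatives. By (2), $D=F_s$ and $H=F_\tau$ are the minimum mean squared errors of $X$ and $Z$, each divided by $M$.

**Proposition 2** (*Constraint on unbiased systems*). For $\tau\ge a$, $s>0$ and $w=\tau+s$, we have $D\le 1/(1+w)$ and
$$
(\tau+w)\big(2wD^2+\tau D_\tau+sD_s\big)+w^2D_s\;\le\;\tau H\big(1-(1+b)H\big). \tag{5}
$$

*Proof:* See Appendix B. $\square$

Unbiasedness forces the estimate of $X$ to fluctuate with the noise. The left side of (5) converts this into a lower bound on the fluctuation of the estimate of $Z$. The right side bounds the same fluctuation from above by means of the energy constraint.

**Example 1.** Suppose that $F=\ln(1+w)$ for $\tau\ge a$, so the observations carry only the information needed for their accuracy. Then $D=H=1/(1+w)$, and (5) reads $\tau wD^2\le\tau(w-b)D^2$. Hence $b\le0$, with equality for the linear mapping. A better unbiased system must therefore spend some capacity on excess information.

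### C. Bounds for unbiased systems

Integrating (5) makes Example 1 quantitative.

**Proposition 3** (*Minimum distortion of unbiased systems*). Let $1\le r\le\infty$. In every dimension, an unbiased system with $N\le rM$ and energy $\gamma$ satisfies $D_u\ge D_{\rm opt}$ and
$$
D_u\ge D_{\rm lin}-128\gamma^3, \tag{6}
$$
$$
1-\frac{D_u}{D_{\rm lin}}\le1632\,\gamma\sqrt{\ln\frac{D_u}{D_{\rm opt}}}. \tag{7}
$$

*Proof:* See Appendix C. $\square$

**Remark 2.** Proposition 3 uses only average energy and average distortion. It also covers hybrid digital-analog mappings, provided that their decoders are exactly unbiased.

## IV. Asymptotic Analysis for Continuous S-K Mappings

**Theorem 1** (*The cost of continuity*). For every $1<r\le\infty$ and $\gamma>0$,
$$
D_{\rm lin}-128\gamma^3\le D_c\le D_{\rm lin}, \tag{8}
$$
$$
\ln\frac{D_c}{D_{\rm opt}}\ge\left(\frac{1-D_c/D_{\rm lin}}{1632\,\gamma}\right)^2 . \tag{9}
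$$
In particular, $D_c>D_{\rm opt}$.

*Proof:* The linear mapping gives $D_c\le D_{\rm lin}<1$. Take continuous systems with $M\to\infty$ and $\bar D\to D_c$. Proposition 1 gives unbiased systems with dimension ratio at most $r+1/M$, energy tending to $\gamma$, and $D_u\to D_c$. Passing to the limit in Proposition 3 gives $D_c\ge D_{\rm opt}$, (8) and (9). Since $D_{\rm opt}<D_{\rm lin}$ for $r>1$, the value $D_c=D_{\rm opt}$ would contradict (9). $\square$

**Corollary 1** (*Low SNR*). For fixed $1<r\le\infty$, as $\gamma\to0$,
$$
D_c=1-\gamma+\gamma^2+O(\gamma^3),\qquad \frac{D_{\rm lin}-D_c}{D_{\rm lin}-D_{\rm opt}}=O(\gamma).
$$

*Proof:* Combine (1) and (8). $\square$

Thus the fraction of the coding gain available to continuous mappings tends to zero, even though their dimension is unlimited.

**Corollary 2** (*High SNR*). For fixed $1<r\le\infty$,
$$
\liminf_{\gamma\to\infty}\gamma^2\ln(D_c/D_{\rm opt})\ge1632^{-2}.
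$$

*Proof:* It suffices to consider values of $\gamma$ with $D_c\le2D_{\rm opt}$. Along these, $D_c/D_{\rm lin}\to0$, and (9) gives the claim. $\square$

**Remark 3.** For $r=1$ the linear mapping reaches OPTA. For $N<M$, the Borsuk-Ulam theorem gives a point with $S(x)=S(-x)$, so $\bar D\ge1$ (compare [11]). Hence $r=1$ is the only positive ratio at which continuous mappings reach OPTA in the worst case.

## V. Mapping Construction

The conclusion of Corollary 1 is specific to low SNR. To show this, we use the polynomial mapping $x\mapsto x^{\otimes p}$. Codes of this form go back to Sourlas [18], and the estimation result we need is due to Jagannath, Lopatto and Miolane [19].

**Proposition 4** (*Unlimited bandwidth at high energy*). For all sufficiently large $\gamma$,
$$
D_c(\infty,\gamma)\le(1+4/\gamma)\,e^{-\gamma}.
$$

*Proof:* See Appendix D. $\square$

With unlimited bandwidth and large $\gamma$, the relative gap to OPTA therefore lies between a constant times $\gamma^{-2}$ and $4\gamma^{-1}$.

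## VI. Summary, Discussion and Extensions

When energy and distortion are constrained at every source vector, continuity has a cost that increasing the dimension does not remove. The cost is positive for every $r>1$ and every SNR. At low SNR it amounts to the whole coding gain, to leading order.

The constants have not been optimized. The bounds establish the existence of the gap and its exact leading term at low SNR, but they are too weak to be numerically useful at moderate SNR.

Three questions remain open.

**1) Exact optimality of linear mappings.** We do not know whether the cubic term in (8) is needed. It is possible that $D_c=D_{\rm lin}$ on an interval of small $\gamma$.

**2) High SNR.** The orders in Corollary 2 and Proposition 4 do not match, and Proposition 4 does not treat finite $r$.

**3) Piecewise continuous mappings.** Theorem 1 shows that discontinuities are needed to approach OPTA in the worst case. It does not say how large or how numerous they must be.

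## Appendix A: Proof of Proposition 1

*1) The mean output covers all directions.* Put $G(z)=Eg(z+n)$. For $z_0\in S(\mathbb S)$, the vector $g(z_0+n)$ is square integrable, and
$$
G(z)=E\Big[g(z_0+n)\,e^{\langle z-z_0,n\rangle-\|z-z_0\|^2/2}\Big].
$$
The exponential factor is continuous in $z$ as an element of $L^2$. Hence $h=G\circ S$ is continuous.

By Jensen's inequality, $\|h(x)-x\|^2\le M\bar D<M$, so $\langle h(x),x\rangle>0$. Normalizing the segment from $x$ to $h(x)$ gives a homotopy between $x/\sqrt M$ and $h(x)/\|h(x)\|$. The latter map has degree one and is therefore onto the unit sphere.

For each unit vector $u$, let $\chi(u)$ be the lexicographically smallest point of its compact preimage. This is a Borel selection, and
$$
h(\chi(u))=\lambda(u)\sqrt M\,u,\qquad 1-\sqrt{\bar D}\le\lambda(u)\le2 .
$$
At $x=\chi(u)$, expanding the squared error gives $M\bar D\ge E\|g\|^2-2\lambda M+M$, where $g=g(S(x)+n)$. Therefore
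$$
E\|g\|^2\le M\big(2\lambda-(1-\bar D)\big)\le\frac{M\lambda^2}{1-\bar D}. \tag{10}
$$

*2) One more channel use corrects the length.* For $X\sim\mathcal N(0,I_M)$, set $u=X/\|X\|$ and $\kappa=\|X\|/(\lambda(u)\sqrt M)$. Transmit
$$
\big(S(\chi(u)),\;M^{1/4}\kappa\big).
$$
This vector has finite fourth moment, and its mean energy is at most $M\gamma'$. From the output $(y,y_0)$, estimate $\hat X=M^{-1/4}y_0\,g(y)$.

The two noises are independent, so $E[\hat X\mid X]=\kappa\lambda\sqrt M\,u=X$. By (10),
$$
E\big[\|\hat X\|^2\mid X\big]\le(\kappa^2+M^{-1/2})\frac{M\lambda^2}{1-\bar D}\le\frac{\|X\|^2+4\sqrt M}{1-\bar D}.
$$
Since $E\|\hat X-X\|^2=E\|\hat X\|^2-M$, the system has precision $a=(1-\bar D)/(\bar D+4M^{-1/2})$. This gives the stated $D_u$. $\square$

## Appendix B: Proof of Proposition 2

Let $m$ and $\hat Z$ be the posterior means of $X$ and $Z$ given $(Y_\tau,U_s)$. Write the posterior covariance of $(X,Z)$ as
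$$
K=\begin{pmatrix}C&B\\B^T&A\end{pmatrix}.
$$
By (2), $D_\tau=-E\|B\|^2/M$ and $D_s=-E\|C\|^2/M$.

In this appendix a bar denotes conditional expectation given $X$. Put
$$
\alpha=\frac{E\|\bar A\|^2}M,\qquad\beta=\frac{E\|\bar B\|^2}M,\qquad\zeta=\frac{E\|\bar C\|^2}M .
$$
Given $X$, both posterior means are smooth functions of the standard Gaussian vector $(W_\tau/\sqrt\tau,\,W'_s/\sqrt s)$. Differentiating Bayes' formula gives their Jacobians:
$$
\nabla m=\big(\sqrt\tau B,\ \sqrt s\,C\big),\qquad\nabla\hat Z=\big(\sqrt\tau A,\ \sqrt s\,B^T\big). \tag{11}
$$
These are square integrable by the fourth moment assumption.

*1) An unbiased statistic for every $\tau\ge a$.* The Brownian bridge term $Y_a-(a/\tau)Y_\tau$ is independent of $(X,Y_\tau)$. Hence
$$
\tilde g=E\big[g(Y_a/\sqrt a)\mid X,Y_\tau\big]
$$
is a function of $Y_\tau$ alone. It is unbiased. Applying (4) conditionally on $X$, with $\rho^2=a/\tau$, gives $E\|\tilde g-X\|^2\le M/\tau$.

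The observable statistic $L=\tau\tilde g+U_s$ therefore has the form
$$
L=wX+\xi,\qquad E[\xi\mid X]=0,\qquad E\|\xi\|^2\le Mw .
$$
The estimate $L/(1+w)$ has error $(\xi-X)/(1+w)$. This proves $D\le1/(1+w)$.

*2) The estimate of $X$ must fluctuate.* Since $L$ is observable, $E\langle m,L\rangle=E\langle X,L\rangle=Mw$. Also $E\langle m,X\rangle=M(1-D)$. Thus
$$
E\langle m-\bar m,\xi\rangle=E\langle m,\xi\rangle=MwD.
$$
The Cauchy-Schwarz inequality gives $E\|m-\bar m\|^2\ge MwD^2$. Apply the upper bound in (3) conditionally on $X$, use (11), and average. The result is
$$
\tau\beta+s\zeta\ge2wD^2+\tau D_\tau+sD_s. \tag{12}
$$

*3) The energy limits the fluctuation of $\hat Z$.* Let $Q=E\|Z\|^2/M$, so that $0<Q\le1/(1+b)$. We have $E\|\hat Z\|^2=E\langle\hat Z,Z\rangle=M(Q-H)$. Because $Z$ is a function of $X$,
$$
E\big\|\hat Z-E[\hat Z\mid X]\big\|^2\le E\big\|\hat Z-(1-H/Q)Z\big\|^2=MH(1-H/Q).
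$$
The lower bound in (3), together with (11), now gives
$$
\tau\alpha+s\beta\le H\big(1-(1+b)H\big). \tag{13}
$$

*4) Combining the bounds.* The matrix $\bar K$ is positive semidefinite. So is the matrix obtained from it by replacing $\bar B$ with $-\bar B$. The trace of their product is nonnegative, which gives $\alpha\ge2\beta-\zeta$. Hence
$$
\tau(\tau\alpha+s\beta)\ge(2\tau+s)\tau\beta-\tau^2\zeta=(\tau+w)(\tau\beta+s\zeta)-w^2\zeta .
$$
Jensen's inequality gives $\zeta\le-D_s$. Substituting this, (12) and (13) proves (5). $\square$

## Appendix C: Proof of Proposition 3

If $a\le\gamma$, then $D_u\ge D_{\rm lin}\ge D_{\rm opt}$ and all claims hold. Assume from now on that $b>0$.

*1) Excess information.* For $\tau\ge a$, define
$$
d=\frac1{1+w},\qquad\psi=F+\ln d,\qquad\phi=d-D=-\psi_s,\qquad\Psi(\tau)=\psi(\tau,0).
$$
The Gaussian rate-distortion bound gives $D\ge e^{-F}=de^{-\psi}$, and Proposition 2 gives $D\le d$. Therefore
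$$
\psi\ge0,\qquad0\le\phi\le d\psi . \tag{14}
$$
It follows that $\psi$ is nonincreasing in $s$, while $(1+\tau+s)\psi$ is nondecreasing in $s$. Since $F$ is continuous at $s=0$,
$$
\frac{1+\tau}{1+\tau+s}\,\Psi(\tau)\le\psi(\tau,s)\le\Psi(\tau). \tag{15}
$$
The capacity bound is $F(a,0)\le-\ln D_{\rm opt}\le\gamma$. Thus
$$
0\le\Psi(a)\le\delta:=\ln(D_u/D_{\rm opt}). \tag{16}
$$
In particular $D_u\ge D_{\rm opt}$ and $1+a\le e^\gamma$. The latter gives $a/(1+a)\le\gamma$, which is equivalent to $b\le a$.

*2) The integrated inequality.* Put $p=2(1+b)d-1$. Since $b\le a\le\tau$, we have $|p|\le1$.

Substitute $D=d-\phi$ and $H=d+\psi_\tau$ in (5), and use the tangent line bounds
$$
D^2\ge d^2-2d\phi,\qquad H\big(1-(1+b)H\big)\le(w-b)d^2-p\,\psi_\tau .
$$
Change coordinates by setting $s=y\tau$ with $0<y\le1$. A dot denotes differentiation in $\tau$ at fixed $y$. Then
$$
\psi_\tau=\dot\psi+y\phi,\qquad \tau D_\tau+sD_s=-wd^2-\tau\dot\phi,\qquad D_s=-d^2-\phi_y/\tau .
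$$
After division by $\tau$, inequality (5) yields
$$
bd^2\le-p(\dot\psi+y\phi)+(2+y)\big(4wd\,\phi+\tau\dot\phi\big)+(1+y)^2\phi_y .
$$
Since $|p|\le1$ and $wd\le1$,
$$
bd^2\le-p\dot\psi+(2+y)\tau\dot\phi+(1+y)^2\phi_y+13\phi. \tag{17}
$$

Integrate (17) over $a\le\tau\le T$ and $0<y\le1$. We have $\dot p\le0$, $\psi\ge0$ and $\phi\ge0$. Integration by parts, with nonpositive terms discarded, gives
$$
-\int_a^Tp\dot\psi\,\mathrm d\tau\le\Psi(a)-(p\psi)\big|_{\tau=T},
$$
$$
\int_a^T(2+y)\tau\dot\phi\,\mathrm d\tau\le3T\,(d\psi)\big|_{\tau=T},\qquad
\int_0^1(1+y)^2\phi_y\,\mathrm dy\le4\phi\big|_{y=1}.
$$
Also $\phi\le\Psi(\tau)/(1+\tau)$ by (14) and (15). Hence, for every $T\ge a$,
$$
b\int_a^T\!\!\int_0^1d^2\,\mathrm dy\,\mathrm d\tau+\int_0^1\big[(p-3Td)\psi\big]_{\tau=T}\,\mathrm dy
\le\Psi(a)+17\int_a^T\frac{\Psi(\tau)}{1+\tau}\,\mathrm d\tau. \tag{18}
$$

*3) Proof of (6).* If $\gamma>1/250$, then
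$$
D_{\rm lin}-D_u\le\frac1{1+\gamma}-e^{-\gamma}\le\frac{\gamma^2}2\le125\gamma^3 .
$$
Now let $\gamma\le1/250$, so that $a\le e^\gamma-1<1/200$. For $a\le T\le1/100$ we have $d\ge1/1.02$ throughout the region of integration. Hence $d^2\ge0.96$ and $p-3Td\ge0.93$. By (15), $\psi\ge0.99\,\Psi(T)$ at $\tau=T$.

Let $\Psi^*$ be the maximum of $\Psi$ on $[a,1/100]$. Then (18) gives
$$
0.96\,b\,(T-a)+0.92\,\Psi(T)\le\Psi(a)+0.17\,\Psi^* .
$$
Choosing $T$ at the maximum gives $\Psi^*\le\frac43\Psi(a)$. Choosing $T=1/100$ then gives $b\le256\,\Psi(a)$.

Since $a>\gamma$, we have $\Psi(a)\le\gamma-\ln(1+\gamma)\le\gamma^2/2$. Therefore
$$
D_{\rm lin}-D_u\le a-\gamma=\gamma b\le128\gamma^3 .
$$

*4) Proof of (7).* We have $b/(1+a)=(1-D_u/D_{\rm lin})/\gamma$, so the claim is
$$
\frac b{1+a}\le1632\sqrt\delta .
$$
Put $q=a/(1+a)$. If $\sqrt\delta>q$, the claim follows from $b\le a$. Assume that $\sqrt\delta\le q$, and now let $\Psi^*$ be the maximum of $\Psi$ on $[a,2a]$.

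Take $T=2a$ in (18). Since $p-3Td\ge-4$,
$$
\frac{ab}{(1+4a)^2}\le(5+17\ln2)\,\Psi^*\le17\,\Psi^*. \tag{19}
$$

It remains to bound $\Psi^*$, for which we adapt the argument of [10]. By (2), $F$ is concave in $\tau$, and $F(0,s)=\ln(1+s)$. For $1\le t\le2$ and $\nu=a/(1+s)$, concavity, (15) and (16) give
$$
F(ta,s)-\ln(1+s)\le t\big[F(a,s)-\ln(1+s)\big]\le t\big[\delta+\ln(1+\nu)\big].
$$
The function $t\ln(1+\nu)-\ln(1+t\nu)$ increases for $t\ge1$, and at $t=2$ it is at most $\nu^2$. Thus $\psi(ta,s)\le2\delta+\nu^2$. By (15) and $s\le a/\nu$,
$$
\Psi^*\le(1+q/\nu)(2\delta+\nu^2)\qquad\text{for all }0<\nu\le a .
$$
Take $\nu=\sqrt\delta$, or let $\nu\to0$ if $\delta=0$. This gives $\Psi^*\le6q\sqrt\delta$. Inserting this in (19),
$$
\frac b{1+a}\le102\,\frac{(1+4a)^2}{(1+a)^2}\sqrt\delta\le1632\sqrt\delta .\qquad\square
$$

## Appendix D: Proof of Proposition 4

We use the following result of [19]. Fix an integer $p\ge3$ and a number $\theta>0$. For a unit vector $u\in\mathbb R^M$, observe $Y=\sqrt{M\theta}\,u^{\otimes p}+W$, where $W$ has independent standard Gaussian entries. Suppose that
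$$
\Phi(q)=\theta q^p+q+\ln(1-q)
$$
has a positive maximum on $[0,1)$, attained at $q_*$. Then the unit vector $v$ maximizing $\langle Y,v^{\otimes p}\rangle$ satisfies $|\langle u,v\rangle|\to\sqrt{q_*}$ in probability as $M\to\infty$.

For $\theta<\gamma$ and $u=x/\sqrt M$, use the continuous encoder
$$
S(x)=\big(\sqrt{M\theta}\,u^{\otimes p},\ \sqrt{\gamma-\theta}\,x\big),
$$
which has energy exactly $M\gamma$. Let $Y'$ be the second part of the output, and decode by
$$
\hat x=\sqrt{Mq_*}\,\operatorname{sign}(\langle v,Y'\rangle)\,v .
$$
The sign agrees with that of $\langle u,v\rangle$ with probability tending to one. By rotation invariance, the distortion is the same at all points of $\mathbb S$. By bounded convergence, it tends to $1-q_*$.

It remains to choose $p$ and $\theta$. We have
$$
\Phi'(q)=\frac q{1-q}\big(k(q)-1\big),\qquad k(q)=p\theta q^{p-2}(1-q),
$$
and $k$ is unimodal. If $\Phi$ takes a positive value, then $q_*$ is the right endpoint of the interval $\{k>1\}$.

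Set
$$
\eta=(1+1/\gamma)e^{-\gamma},\qquad\eta'=(1+2/\gamma)\eta,\qquad p=\lceil1/(\gamma\eta)\rceil .
$$
For $\theta=\gamma$ and large $\gamma$, Bernoulli's inequality gives
$$
\Phi(1-\eta)\ge\ln(1+1/\gamma)-(\gamma+1)\eta>0,
$$
$$
k(1-\eta')\ge(1+2/\gamma)\big[1-(1+2/\gamma)(1/\gamma+\eta)\big]>1 .
$$
Both strict inequalities persist for $\theta$ slightly below $\gamma$. Hence $1-q_*<\eta'\le(1+4/\gamma)e^{-\gamma}$. $\square$
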